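\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pint}{P_{\mathsf{int}}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A short proof of the hierarchical structure\\ of Pareto critical sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gebken, Peitz and Dellnitz showed that the edge of the Pareto critical set of a regular unconstrained multiobjective optimization problem is covered by the Pareto critical sets of its subproblems with $m$ objectives, where $m$ is the largest rank of the Jacobian at a Pareto critical point. In this article we derive their theorem from two short lemmas. The main step is to append one column to the matrix of gradients and to use that rank cannot increase in a limit. This determines the tangent cone at the relevant points whether or not their multipliers are unique, so the problem does not have to be decomposed. The proof needs two continuous derivatives instead of three, and no regularity of the subproblems.
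\end{abstract}

\section{Introduction}

When several functions $f_1,\dots,f_k$ on $\R^n$ are to be minimized together, they rarely have a common minimizer. The solution of such a \emph{multiobjective optimization problem} (MOP) is a whole set of compromises, the \emph{Pareto set}. At each of its points some convex combination of the gradients vanishes \cite{KT}. The points with this property form the \emph{Pareto critical set}, and the vector of coefficients is a \emph{Karush--Kuhn--Tucker (KKT) multiplier}. An objective with coefficient zero can be dropped without losing criticality. It is therefore natural to ask how many nonzero coefficients are needed on the boundary, or \emph{edge}, of the Pareto critical set.

Several answers are known. For convex problems, Ward \cite{W} showed that boundary points of the Pareto set solve subproblems with at most $n$ objectives. For strongly convex problems whose Jacobian has rank $k-1$ on the Pareto set, Hamada et al.\ \cite{HHIKT} proved that this set is diffeomorphic to a simplex whose faces belong to the subproblems. Lovison and Pecci \cite{LP} studied stratifications for generic nonconvex problems. The result that concerns us is due to Gebken, Peitz and Dellnitz \cite{GPD} (see also \cite{G}) and requires neither convexity nor a prescribed rank of the Jacobian. Assuming that certain weighted Hessians are invertible, they show that every point of the edge has a KKT multiplier with a zero entry \cite[Theorem~3.17]{GPD}. They then show that $m$ objectives suffice, where $m$ is the largest rank of the Jacobian on the Pareto critical set \cite[Corollary~4.6]{GPD}.\footnote{All statement numbers and comparisons refer to the arXiv version of \cite{GPD} from March 2018. We have not examined the proofs in the journal version or in \cite{G}. We know of no independent proof.}

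Their proof has two stages. The first identifies the tangent cone of the critical set with a projected tangent space of Hillermeier's manifold of pairs of points and multipliers \cite{H}. This needs uniqueness of the multiplier, hence rank $k-1$, and a bound on difference quotients of multipliers (Theorem~3.4 and Lemmas~3.12, 3.13 and~3.15 there). The second stage treats smaller ranks by deleting objectives one at a time and comparing the tangent cones of the resulting subproblems (Lemmas~4.3 and~4.5 there).

The goal of this article is a single argument for all ranks. From \cite{GPD} we keep the idea of excluding a point from the edge by showing that its tangent cone is a vector space. The difference is that we never choose multipliers along a tangent sequence. We keep the multiplier of the limit point fixed and use only the rank of the Jacobian at the other points. The manifold, the uniqueness statements, the estimate for the multipliers and the entire second stage then become unnecessary. The tools themselves are classical. Lemma~\ref{lem:support} uses the minimal support argument from the usual proof of Carath\'eodory's theorem. The linear equation for tangent directions in Lemma~\ref{lem:cone} goes back to Hillermeier \cite{H}; see also \cite[Proposition~3.2]{MDM} and \cite[Proposition~1]{RSM}. Our rank argument is an elementary form of the fact that, at a matrix $A$ of rank $r$, tangent vectors to the matrices of rank at most $r$ map $\ker A$ into $\im A$ (see e.g.\ \cite[Lemma~14]{D}). None of these results is assumed below. Apart from linear algebra and basic calculus, the proof uses only the Implicit Function Theorem.

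Section~\ref{sec:MO} fixes the notation. Section~\ref{sec:structure} contains the two lemmas and the theorem. In Section~\ref{sec:sub} we restate the theorem in terms of subproblems and test its hypotheses on examples, and in Section~\ref{sec:conclusion} we summarize.

A simple example, adapted from \cite[Example~4.4]{GPD}, shows how the argument runs. Let $c_1,\dots,c_4$ be the corners of a square in $\R^3$ and let $f_i(x)=\frac12\|x-c_i\|^2$. The Pareto critical set is the square, and $m=2$. The subproblems with two objectives yield the four sides and the two diagonals. At any other point of the square, every multiplier has at least three nonzero entries. Our first lemma concludes from this that the point has maximal rank and a strictly positive multiplier. Our second lemma then identifies its tangent cone with the plane spanned by the gradients, so the point is not on the edge. That it has infinitely many multipliers plays no role.

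\section{Multiobjective optimization and tangent cones}\label{sec:MO}

The definitions in this section are those of \cite{GPD}, in matrix notation.

\subsection{Multiobjective optimization}

Let $k\ge2$, let $f=(f_1,\dots,f_k)^\top:\R^n\to\R^k$ be twice continuously differentiable, and consider the MOP $\min_{x\in\R^n}f(x)$. For $x\in\R^n$ and $\alpha\in\R^k$ put
\[
G(x):=Df(x)^\top=\bigl(\nabla f_1(x)\ \cdots\ \nabla f_k(x)\bigr)\in\R^{n\times k},
\qquad
H(x,\alpha):=\sum_{i=1}^k\alpha_i\nabla^2f_i(x).
\]
Thus $H(x,\alpha)$ is the derivative of $x\mapsto G(x)\alpha$. Inequalities between vectors are meant entrywise.

\begin{definition}
A \emph{KKT multiplier} of $x$ is a vector $\alpha\ge0$ with $G(x)\alpha=0$ and $\sum_i\alpha_i=1$. Its \emph{support} is $\{i:\alpha_i\neq0\}$. The \emph{Pareto critical set} $P$ consists of the points that have a KKT multiplier, and $\Pint\subseteq P$ consists of the points that have a KKT multiplier $\alpha>0$.
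\end{definition}

Every nonzero vector $\alpha\ge0$ in $\ker G(x)$ can be rescaled to a KKT multiplier with the same support. In particular, $x\in\Pint$ as soon as $\ker G(x)$ contains a strictly positive vector. The standing regularity assumption of \cite{GPD}, which is equation~(5) there, reads
\begin{equation}\label{eq:R}\tag{R}
H(x,\alpha)\text{ is invertible whenever $\alpha>0$ is a KKT multiplier of $x$.}
\end{equation}

\subsection{Tangent cones and the edge}

\begin{definition}
The \emph{tangent cone} $\Tan(Y,x_0)$ of $Y\subseteq\R^n$ at $x_0\in\R^n$ consists of $0$ and all limits
\begin{equation}\label{eq:tan}
v=\lim_{j\to\infty}\frac{x_j-x_0}{t_j}\qquad\text{with } x_j\in Y,\quad t_j>0,\quad t_j\to0.
\end{equation}
The \emph{edge} of the Pareto critical set is
\[
P_E:=\{x\in P:\Tan(\Pint,x)\neq-\Tan(\Pint,x)\}.
\]
\end{definition}

For $v\ne0$, \cite[Definition~3.9]{GPD} asks for points $x_j\in Y\setminus\{x_0\}$ with $x_j\to x_0$ and $(x_j-x_0)/\|x_j-x_0\|\to v/\|v\|$. This follows from \eqref{eq:tan} by normalizing, and it gives \eqref{eq:tan} with $t_j=\|x_j-x_0\|/\|v\|$. So the two definitions agree.

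\section{The local structure of the Pareto critical set}\label{sec:structure}

This section contains the whole argument. We begin with linear algebra at a single point and then compute the tangent cone.

\subsection{KKT multipliers with minimal support}

The first lemma describes the points that have no sparse multiplier.

\begin{lemma}\label{lem:support}
Let $x_0\in P$ and let $r\ge\rk G(x_0)$ be an integer. If every KKT multiplier of $x_0$ has more than $r$ nonzero entries, then $\rk G(x_0)=r$ and $x_0\in\Pint$.
\end{lemma}

\begin{proof}
Choose a KKT multiplier $\lambda$ of $x_0$ with minimal support $I$. Let $\lambda_I:=(\lambda_i)_{i\in I}$, and let $G_I$ consist of the columns of $G(x_0)$ with index in $I$. For $\mu\in\ker G_I$ put $s:=\min_{i\in I}\mu_i/\lambda_i$. Then $\mu-s\lambda_I$ is a nonnegative vector in $\ker G_I$ with a zero entry, so it vanishes by minimality of $I$. Hence $\ker G_I=\R\lambda_I$ and
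\[
r\le|I|-1=\rk G_I\le\rk G(x_0)\le r .
\]
It follows that $\rk G(x_0)=r$ and $\im G_I=\im G(x_0)$. In particular $\sum_{i\notin I}\nabla f_i(x_0)\in\im G_I$, so there is some $c\in\ker G(x_0)$ with $c_i=1$ for all $i\notin I$. For small $\varepsilon>0$ the vector $\lambda+\varepsilon c\in\ker G(x_0)$ is strictly positive, and thus $x_0\in\Pint$.
\end{proof}

\subsection{Tangent cones at points of maximal rank}

The second lemma shows that at a regular point of maximal rank the tangent cone is a vector space. For rank $k-1$ this is the content of \cite[Lemmas~3.12 and~3.15]{GPD}.

\begin{lemma}\label{lem:cone}
Let $\alpha>0$ be a KKT multiplier of $x_0$ for which $H:=H(x_0,\alpha)$ is invertible. If $\rk G(x)\le\rk G(x_0)$ for all $x\in\Pint$, then
\[
\Tan(\Pint,x_0)=\{v\in\R^n:Hv\in\im G(x_0)\}.
\]
\end{lemma}

\begin{proof}
``$\subseteq$'': The right-hand side contains $0$, so let $v$, $x_j$ and $t_j$ be as in \eqref{eq:tan} with $Y=\Pint$. Since $G(x_0)\alpha=0$, we have
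\[
w_j:=\frac{G(x_j)\alpha}{t_j}=\frac{H(x_j-x_0)+o(\|x_j-x_0\|)}{t_j}\longrightarrow Hv .
\]
The vector $w_j$ is a combination of the columns of $G(x_j)$, so the augmented matrix $(G(x_j)\mid w_j)$ has rank at most $r:=\rk G(x_0)$. Minors are continuous, so the limit $(G(x_0)\mid Hv)$ has rank at most $r$ as well. This means $Hv\in\im G(x_0)$.

``$\supseteq$'': Let $Hv+G(x_0)\beta=0$ with $\beta\in\R^k$. The $C^1$-map $(x,t)\mapsto G(x)(\alpha+t\beta)$ vanishes at $(x_0,0)$, where its partial derivatives are $H$ and $G(x_0)\beta$. By the Implicit Function Theorem there is a $C^1$-curve $\gamma$, defined near $t=0$, with
\[
G(\gamma(t))(\alpha+t\beta)=0,\qquad\gamma(0)=x_0,\qquad\gamma'(0)=-H^{-1}G(x_0)\beta=v .
\]
For small $|t|$ we have $\alpha+t\beta>0$ and hence $\gamma(t)\in\Pint$. Therefore $v\in\Tan(\Pint,x_0)$.
\end{proof}

\subsection{KKT multipliers on the edge}

Combining the two lemmas gives the main result.

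\begin{theorem}\label{thm:main}
Assume \eqref{eq:R}, and let $r$ be an integer with $\rk Df(x)\le r$ for all $x\in P$. Then every $x_0\in P_E$ has a KKT multiplier with at most $r$ nonzero entries.
\end{theorem}

\begin{proof}
Suppose that $x_0\in P$ has no such multiplier. By Lemma~\ref{lem:support}, $\rk G(x_0)=r$ and $x_0$ has a KKT multiplier $\alpha>0$. By \eqref{eq:R} and Lemma~\ref{lem:cone}, $\Tan(\Pint,x_0)$ is a vector space. Hence $x_0\notin P_E$.
\end{proof}

On $P$ the kernel of $G(x)$ is nontrivial, so we may always take $r=k-1$. This gives the first of the two results of Gebken, Peitz and Dellnitz.

\begin{corollary}[{\cite[Theorem~3.17]{GPD}}]\label{cor:zero}
Assume \eqref{eq:R}. Then every $x_0\in P_E$ has a KKT multiplier with a zero entry, that is, a multiplier on the boundary of the standard simplex.
\end{corollary}

\section{Covering the edge via subproblems}\label{sec:sub}

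We now read off the second result and then discuss the hypotheses.

\subsection{Subproblems}

For a nonempty set $I\subseteq\{1,\dots,k\}$ let $P^I$ be the Pareto critical set of the MOP with objectives $(f_i)_{i\in I}$. Equivalently, $P^I$ is the set of points that have a KKT multiplier with support in $I$.

\begin{corollary}[{\cite[Corollary~4.6]{GPD}}]\label{cor:cover}
Assume \eqref{eq:R}, $P\neq\emptyset$ and $m:=\max_{x\in P}\rk Df(x)>0$. Then
\[
P_E\subseteq\bigcup_{I\subseteq\{1,\dots,k\},\ |I|=m}P^I .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $r=m$ and enlarge the support of the resulting multiplier to a set $I$ with $m$ elements.
\end{proof}

The proof gives somewhat more than we have stated.

\begin{remark}\label{rem:more}
a) The argument is local. For a given $x_0$, the rank bound is needed only at the points of $P$ in a neighborhood of $x_0$. Invertibility is needed only if $x_0\in\Pint$, and then only for one positive multiplier of $x_0$. So if \eqref{eq:R} is dropped, an edge point $x_0$ can be missing from the union in Corollary~\ref{cor:cover} only if $x_0\in\Pint$, $\rk Df(x_0)=m$, and $H(x_0,\alpha)$ is singular for \emph{every} positive KKT multiplier $\alpha$ of $x_0$. This makes precise the local use of the result suggested in \cite[Section~4.2]{GPD}.

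b) The inclusion ``$\subseteq$'' of Lemma~\ref{lem:cone} does not use invertibility. For ``$\supseteq$'' it is enough that $(H\mid G(x_0))$ has rank $n$, which is Hillermeier's rank condition. Indeed, by the submersion theorem the zero set of $(x,a)\mapsto G(x)a$ is then a $C^1$-manifold near $(x_0,\alpha)$ with tangent space $\ker(H\mid G(x_0))$. It therefore contains a curve through $(x_0,\alpha)$ with velocity $(v,\beta)$, and the $x$-component of this curve serves as $\gamma$. Thus Theorem~\ref{thm:main} and both corollaries remain true if invertibility in \eqref{eq:R} is weakened to $\rk(H(x,\alpha)\mid G(x))=n$.
\end{remark}

\subsection{Examples}

The first example explains why the \emph{maximal} rank appears.

\begin{example}
Consider the MOP $\min_{x\in\R^2}f(x)$ with
\[
f(x):=\begin{pmatrix}
x_1^2+(x_2-1)^2\\
x_1^2+(x_2+1)^2\\
-x_1^3+(x_2-1)^2\\
-x_1^3+(x_2+1)^2
\end{pmatrix}.
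\]
For $\sum_i\alpha_i=1$ put $a:=\alpha_1+\alpha_2$ and $b:=\alpha_1+\alpha_3$. Then $G(x)\alpha=0$ becomes
\[
x_1\bigl(2a-3(1-a)x_1\bigr)=0,\qquad x_2=2b-1 .
\]
The vectors $\alpha>0$ give exactly the pairs $(a,b)\in(0,1)^2$, so $\Pint=[0,\infty)\times(-1,1)$. At these solutions $H(x,\alpha)=\diag(\pm2a,2)$, so \eqref{eq:R} holds. The rank of $Df$ at $(1,0)^\top$ shows that $m=2$.

At the origin the tangent cone of $\Pint$ is a half-plane, so the origin lies in $P_E\cap\Pint$. All four gradients there are of the form $(0,\pm2)^\top$. Hence the rank is $1$, but every multiplier has at least two nonzero entries. Consequently the rank hypothesis of Lemma~\ref{lem:cone} cannot be omitted, and in Corollary~\ref{cor:cover} the number $m$ can be replaced neither by $m-1$ nor by the rank at the edge point.

The example also shows that subproblems do not inherit \eqref{eq:R}: for $I=\{3,4\}$ the weighted Hessian at the origin is $\diag(0,2)$. This is relevant for the proof of \cite[Lemma~4.5]{GPD}, which applies \cite[Theorem~3.17]{GPD} to subproblems. Our proof uses \eqref{eq:R} only for the full problem.
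\end{example}

The second example shows that some regularity assumption is necessary, even for smooth objectives.

\begin{example}
Let $h(t):=e^{-1/t}$ for $t>0$ and $h(t):=0$ for $t\le0$, and let $f(x):=(x_2,\ h(x_1)-x_2)^\top$ on $\R^2$. The KKT conditions say that $\alpha=(\frac12,\frac12)^\top$ and $h'(x_1)=0$. Hence $P=\Pint=\{x:x_1\le0\}$, and $P_E$ is the line $x_1=0$. Yet no KKT multiplier has a zero entry.
\end{example}

\section{Conclusion and outlook}\label{sec:conclusion}

\subsection{Conclusion}

Both main results of \cite{GPD} are cases of Theorem~\ref{thm:main}, and they hold for $C^2$ objectives. A critical point that needs more than $m$ objectives has maximal rank and a positive multiplier. At such a point the tangent cone is the preimage of the span of the gradients under the weighted Hessian. This is a vector space, so the point is not on the edge.

\subsection{Outlook}

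Lemma~\ref{lem:cone} can also exclude points of the sets $P^I$ from the edge, such as the inner points of the diagonals in the introductory example. It may therefore help to discard the unnecessary parts of the covering in computations. It does not apply where the rank drops or where no positive multiplier exists, and a description of the tangent cone at those points would be needed to characterize $P_E$ exactly.

\begin{thebibliography}{10}

\bibitem{D}
J.~Draisma.
Small maximal spaces of non-invertible matrices.
arXiv:math/0407240, 2004.

\bibitem{G}
B.~Gebken.
\emph{Computation and analysis of Pareto critical sets in smooth and nonsmooth multiobjective optimization}.
Dissertation, Paderborn University, 2022.

\bibitem{GPD}
B.~Gebken, S.~Peitz, and M.~Dellnitz.
On the hierarchical structure of Pareto critical sets.
\emph{Journal of Global Optimization}, 73(4):891--913, 2019. arXiv:1803.06864.

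\bibitem{HHIKT}
N.~Hamada, K.~Hayano, S.~Ichiki, Y.~Kabata, and H.~Teramoto.
Topology of Pareto sets of strongly convex problems.
arXiv:1904.03615, 2019.

\bibitem{H}
C.~Hillermeier.
\emph{Nonlinear Multiobjective Optimization: A Generalized Homotopy Approach}.
Birkh\"auser, 2001.

\bibitem{KT}
H.~W. Kuhn and A.~W. Tucker.
Nonlinear programming.
In \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}, pages 481--492. University of California Press, 1951.

\bibitem{LP}
A.~Lovison and F.~Pecci.
Hierarchical stratification of Pareto sets.
arXiv:1407.1755, 2014.

\bibitem{MDM}
P.~Ma, T.~Du, and W.~Matusik.
Efficient continuous Pareto exploration in multi-task learning.
In \emph{International Conference on Machine Learning}, 2020. arXiv:2006.16434.

\bibitem{RSM}
A.~Roy, G.~So, and Y.-A. Ma.
Optimization on Pareto sets: On a theory of multi-objective optimization.
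arXiv:2308.02145, 2023.

\bibitem{W}
J.~Ward.
Structure of efficient sets for convex objectives.
\emph{Mathematics of Operations Research}, 14(2):249--257, 1989.

\end{thebibliography}

\end{document}
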